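# Cutting Algorithms for Nonmonotone Equilibrium Problems: A Solution or a Two-Point Violation of Quasimonotonicity in Polynomially Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the equilibrium problem on a bounded closed convex subset of $\mathbb R^n$, for a bifunction $f$ that is convex in its second variable. Neither generalized monotonicity nor a Minty solution is assumed. Under the Lipschitz-type condition with constant $\zeta$, our algorithm solves $O(n\log(1/\varepsilon))$ strongly convex programs. It returns either a point of residual at most $\varepsilon$, or two points with $\min\{f(x,y),f(y,x)\}\ge\varepsilon^2/(128\zeta)$. For Lipschitz continuous bifunctions with bounded subgradients, a second version needs $O(n^2\log^2(1/\varepsilon))$ subgradients and gives a margin of order $\varepsilon^3$. With ellipsoid updates, both versions use polynomially many oracle calls and arithmetic operations. Quasimonotone problems in these classes are therefore polynomially solvable. Among deterministic algorithms, the first bound is optimal for small $\varepsilon$, and its margin is optimal up to an absolute constant. In contrast, finding a common solution of a quasimonotone problem and a pseudocontractive fixed point problem takes exponentially many deterministic evaluations.

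**Keywords:** equilibrium problem; nonmonotone; quasimonotone; cutting plane; pseudocontractive operators; oracle complexity

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$ satisfy $f(x,x)=0$. The equilibrium problem [1] is to find $x\in C$ with

$$f(x,u)\ge0\quad\forall u\in C.\tag{1}$$

The bifunction is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$. A *Minty solution* is a point $p\in C$ with $f(y,p)\le0$ for all $y\in C$. For a pseudomonotone bifunction, every solution of (1) is a Minty solution.

The extragradient algorithm [2] solves pseudomonotone problems under the Lipschitz-type condition [3]

$$f(u,v)+f(v,w)\ge f(u,w)-\zeta\|u-v\|^2-\zeta\|v-w\|^2\quad\forall u,v,w\in C.\tag{2}$$

Linesearch methods [4] avoid this condition. Yao, Shahzad and Yao [5] combined a linesearch, a subgradient projection and a shrinking sequence of sets to find a solution of (1) that is also a fixed point of a pseudocontractive operator. They ended by asking how pseudomonotonicity can be weakened to the nonmonotone case.

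The usual answer is to assume that a Minty solution exists [6–10]. That point lies in every half-space the algorithm constructs, so the shrinking sets stay nonempty. The same assumption underlies the best complexity result we know. Cutting-plane methods solve monotone problems in polynomial time [11]. Anagnostides, Farina, Sandholm and Zhang [12] extended this to Lipschitz variational inequalities with a Minty solution. Without one, their algorithm may stop with a certificate that no Minty solution exists.

A quasimonotone problem need not have a Minty solution, even approximately (Example 1). Aussel and Hadjisavvas [13] showed that a local Minty solution then exists; see [14] for bifunctions. Their argument does not say how to compute it. For general Lipschitz problems, exponentially many evaluations are necessary [15,16].

The purpose of this paper is to determine how much nonmonotonicity an efficient algorithm can tolerate. Call $(x,y)\in C\times C$ a *$\tau$-violation* if $\min\{f(x,y),f(y,x)\}\ge\tau$, and define the *defect*

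$$\eta(f)=\sup_{x,y\in C}\min\{f(x,y),f(y,x)\}\ge0 .$$

Thus $\eta(f)=0$ exactly when $f$ is quasimonotone. For bounded $C\subset\mathbb R^n$ and $f$ convex and lower semicontinuous in its second variable, we prove the following.

(i) Under (2), $O(n\log(1/\varepsilon))$ steps produce either a point of residual at most $\varepsilon$ or an $\varepsilon^2/(128\zeta)$-violation (Theorem 1). So every residual above $12\sqrt{\zeta\eta(f)}$ can be reached with polynomial effort.

(ii) For uniformly continuous bifunctions with bounded subgradients, a similar alternative holds without (2) and without strongly convex programs (Theorem 2).

(iii) For deterministic algorithms and small $\varepsilon$, the number of steps in (i) is optimal. Reaching a residual below a small constant multiple of $\sqrt{\zeta\eta}$ on all problems of defect at most $\eta$ takes exponentially many steps (Theorem 3).

(iv) For the common solution problem of [5], replacing pseudomonotone by quasimonotone changes the deterministic complexity from polynomial to exponential (Theorem 4).

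To our knowledge, (i) and (ii) are the first polynomial bounds for quasimonotone problems without a Minty solution.

The main idea is to let the shrinking sets become empty. When they do, a short sequence of linear programs turns the accumulated half-spaces into a single point. That point is an approximate solution, or else a point near it forms a violation with a stored point. This is an effective and quantitative form of the alternative in [13]. The use of extragradient steps as deep cuts comes from [12], and the format "a solution or a witness" is familiar from [17].

Section 2 collects three lemmas. Section 3 contains the algorithm and its analysis. Section 4 treats variational inequalities, lower bounds and fixed points, and Section 5 concludes.

## 2. Notations and Lemmas

From now on, $C$ has diameter at most $D$, a point $x^0\in C$ is known, and $P_C$ is the metric projection. Arithmetic is exact. Projections, values of $f$, subgradients and strongly convex programs count as oracle calls.

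A *search of $C$ with tolerance $\rho>0$* generates centers $c^1,c^2,\dots$ and unit vectors $a^1,a^2,\dots$. At the center $c^k$ it computes $x^k=P_C[c^k]$.

- If $\|c^k-x^k\|>\rho$, it sets $a^k=(c^k-x^k)/\|c^k-x^k\|$.
- Otherwise $x^k$ is a *trial point*. The calling routine then supplies $a^k$ or stops the search.

Let $B$ be the closed ball with center $x^0$ and radius $D+\rho$. The centers, and the number $N(\rho)$ of steps, follow one of three rules.

**(S1)** $H=\mathbb R^n$, and $c^k$ is the centroid of $\{v\in B:\langle a^i,v-c^i\rangle\le0,\ i<k\}$. Here $N(\rho)=\lceil3n\ln(1+D/\rho)\rceil$.

**(S2)** $H=\mathbb R^n$ with $n\ge2$, and $c^k$ is the $k$-th center of the central-cut ellipsoid method started from $B$. Here $N(\rho)=\lceil3n(n+1)\ln(1+D/\rho)\rceil$.

**(S3)** $H$ is arbitrary, $c^1=x^0$ and $c^{k+1}=c^k-\rho a^k$. Here $N(\rho)=\lceil D^2/\rho^2\rceil$.

The first lemma is the standard localization argument.

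**Lemma 1.** *Suppose the search completes $N(\rho)$ steps. Then for every $u\in C$ there is a trial point $x^k$ with $\langle a^k,u-x^k\rangle\ge-2\rho$.*

**Proof.** Suppose that $\langle a^k,u-c^k\rangle<-\rho$ for all $k\le N(\rho)$. Then the ball with center $u$ and radius $\rho$ lies in $B$ and survives every cut.

Under (S1), each cut multiplies the volume by at most $1-1/e<e^{-1/3}$ [18]. Under (S2), each step multiplies the volume of the ellipsoid by at most $e^{-1/(2n+2)}$ [19]. In both cases the final volume is less than that of the surviving ball, a contradiction. Under (S3), $\|c^{k+1}-u\|^2<\|c^k-u\|^2-\rho^2$ at each step, which is also impossible.

Hence $\langle a^k,u-c^k\rangle\ge-\rho$ for some $k$. If $x^k$ were not a trial point, the projection inequality would give $\langle a^k,u-c^k\rangle\le-\|c^k-x^k\|<-\rho$. So $\|c^k-x^k\|\le\rho$, and the claim follows. $\square$

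The second lemma is the tool that extracts a point from inconsistent cuts. Its last step is the classical equalizing property of completely mixed strategies [20].

**Lemma 2.** *Let $M$ be a real square matrix indexed by a finite set $I$. Suppose $\max_k(M\mu)_k\ge v$ for every probability vector $\mu$. By solving at most $|I|+1$ linear programs, one can find $J\subset I$ and a probability vector $\mu$ supported in $J$ with*

$$(M\mu)_k\ge v\quad\text{for all }k\in J .$$

**Proof.** For $J\subset I$, let $v(J)$ be the value of the zero-sum game with matrix $(M_{kj})_{k,j\in J}$, in which the row player maximizes. By hypothesis, $v(I)\ge v$.

Start with $J=I$ and compute an optimal row strategy $\pi$. If its support $J'$ is smaller than $J$, replace $J$ by $J'$ and repeat. The strategy $\pi$ is still available and now faces fewer columns, so $v(J')\ge v(J)$.

After at most $|I|$ rounds, $\pi$ has support $J$. Compute an optimal column strategy $\mu$. Then $(M\mu)_k\le v(J)$ for $k\in J$, while $\sum_k\pi_k(M\mu)_k=v(J)$. Since every $\pi_k$ is positive, $(M\mu)_k=v(J)\ge v$ for all $k\in J$. $\square$

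The last lemma is Rubinstein's Euclidean version of the lower bound of [15], with the cube rescaled. It is used only in Theorem 3(ii).

**Lemma 3** ([16]; see also [21])**.** *There are constants $L_0,\delta_0,c_0>0$ such that the following holds for infinitely many $n$. Let $Q\subset\mathbb R^n$ be a cube of Euclidean diameter $1$. A deterministic algorithm that finds $q\in Q$ with $\|q-hq\|\le\delta_0$ for every $L_0$-Lipschitz map $h:Q\to Q$ evaluates $h$ at least $2^{c_0n}$ times in the worst case.*

## 3. Main Results

**Assumptions:**

- **(A1)** $C$ is nonempty, closed and convex, with diameter at most $D$.
- **(A2)** For every $x\in C$, $f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous on $C$.

These hold throughout. In addition, we use one of the following.

- **(B1)** Condition (2) holds with a known $\zeta>0$.
- **(B2)** For each $x\in C$ one can evaluate a vector $g(x)$ with $\|g(x)\|\le G$ and $f(x,u)\ge\langle g(x),u-x\rangle$ for all $u\in C$. For the given $\varepsilon$, a number $\sigma\in(0,D]$ is known such that $|f(x,u)-f(x',u)|\le\varepsilon$ whenever $\|x-x'\|\le\sigma$.

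For bounded $C\subset\mathbb R^n$, the continuity and convexity assumptions of [5] imply (B2) for some $G$ and $\sigma$.

A *cut at $x$ of depth $\delta$* is a pair $(y,\ell)$, where $y\in C$ and $\ell$ is a nonconstant continuous affine function such that

$$\ell\le f(y,\cdot)\ \text{ on }C,\qquad \ell(x)\ge\delta\|\nabla\ell\|.$$

A *test of depth $\delta$* takes $x\in C$ and either accepts it or returns such a cut.

**Algorithm 1.** Let a test of depth $\delta>0$ be given.

*Step 1.* Run a search of $C$ with tolerance $\delta/8$, and apply the test at each trial point $x^k$. If the test accepts, return $x^k$ and stop. Otherwise store the cut $(y^k,\ell_k)$ and supply $a^k=\nabla\ell_k/\|\nabla\ell_k\|$.

*Step 2.* Let $I$ be the set of indices of the trial points. For $k,j\in I$, let $M_{kj}$ be $\ell_k(y^j)/\|\nabla\ell_k\|$ rounded to a nearest multiple of $\delta/4$.

*Step 3.* Apply Lemma 2 with $v=5\delta/8$ to obtain $J$ and $\mu$. Set $z=\sum_{j\in J}\mu_jy^j$.

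**Proposition 1.** *Algorithm 1 is well defined. If it reaches Step 3, then every $w\in C$ with $\|w-z\|\le\delta/4$ satisfies*

$$f(y^k,w)\ge\frac\delta4\|\nabla\ell_k\|\quad\forall k\in J,\qquad\qquad\max_{k\in J}f(w,y^k)\ge f(w,z).\tag{3}$$

**Proof.** Put $\hat\ell_k=\ell_k/\|\nabla\ell_k\|$. If Step 1 does not stop, Lemma 1 gives, for each $u\in C$, an index $k\in I$ with

$$\hat\ell_k(u)=\hat\ell_k(x^k)+\langle a^k,u-x^k\rangle\ge\frac{3\delta}4.\tag{4}$$

Apply (4) to the points $u=\sum_j\mu_jy^j$. Each $\hat\ell_k$ is affine, and rounding changes an entry by at most $\delta/8$. Hence $\max_k(M\mu)_k\ge5\delta/8$ for every probability vector $\mu$, and Lemma 2 applies.

Undoing the rounding gives $\hat\ell_k(z)\ge\delta/2$ for all $k\in J$. So $\hat\ell_k(w)\ge\delta/4$, and $f(y^k,w)\ge\ell_k(w)$ yields the first inequality. The second holds because $f(w,\cdot)$ is convex and $z$ is a convex combination of the points $y^k$, $k\in J$. $\square$

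**Remark 1.** Since $\ell_k(y^k)\le0<\ell_k(x^k)$, the function $\hat\ell_k$ vanishes somewhere in $C$. Thus $|\hat\ell_k|\le D$ on $C$, and $4M/\delta$ is an integer matrix with entries of $O(\log(2+D/\delta))$ bits. The linear programs are therefore solvable in polynomial time [19]. Under (S2), all work outside the tests is polynomial in $n$ and $\log(2+D/\delta)$.

**Remark 2.** If $f$ is quasimonotone and upper semicontinuous along segments in its first variable, then $z$ is an *exact* solution of (1). Indeed, fix $u\in C$ and let $w=z+t(u-z)$ with $t>0$ small. By (3) and quasimonotonicity, $f(w,z)\le0$. Then $0\le(1-t)f(w,z)+tf(w,u)$ gives $f(w,u)\ge0$. Now let $t\to0$.

We first build a test under (B1). Put $\lambda=1/(4\zeta)$ and define

$$y(x)=\arg\min_{u\in C}\Big\{\lambda f(x,u)+\tfrac12\|u-x\|^2\Big\},\qquad R(x)=\frac{\|x-y(x)\|}{\lambda}.$$

We call $R(x)$ the *residual*. The optimality condition for $y=y(x)$ is

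$$\lambda\big(f(x,u)-f(x,y)\big)\ge\langle x-y,u-y\rangle\quad\forall u\in C.\tag{5}$$

**Test I.** Compute $y=y(x)$, and accept $x$ if $R(x)\le\varepsilon$. Otherwise compute

$$s=\arg\min_{u\in C}\Big\{\lambda f(y,u)+\tfrac12\|u-x\|^2\Big\},$$

and return $y$ together with $\ell(u)=f(y,s)+\lambda^{-1}\langle x-s,u-s\rangle$.

**Proposition 2.** *Under (B1), Test I has depth $\delta=\lambda\varepsilon/2$, and its cuts satisfy $\|\nabla\ell\|\ge\varepsilon/4$.*

**Proof.** The optimality condition for $s$ says that $\ell\le f(y,\cdot)$ on $C$. By (2) and (5),

$$\lambda f(y,s)\ge\langle x-y,s-y\rangle-\tfrac14\|x-y\|^2-\tfrac14\|y-s\|^2 .$$

Since $2\langle x-y,s-y\rangle=\|x-y\|^2+\|y-s\|^2-\|x-s\|^2$, it follows that

$$\lambda\ell(x)=\lambda f(y,s)+\|x-s\|^2\ge\tfrac14\|x-y\|^2+\tfrac12\|x-s\|^2\ge\tfrac12\|x-y\|\,\|x-s\|.\tag{6}$$

We have $\|\nabla\ell\|=\|x-s\|/\lambda$ and $\|x-y\|>\lambda\varepsilon$. So (6) gives $\ell(x)\ge\delta\|\nabla\ell\|$.

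Moreover, $\ell(y)\le0$. Using (6) again, $\|\nabla\ell\|\,\|x-y\|\ge\ell(x)\ge\|x-y\|^2/(4\lambda)$. Hence $\|\nabla\ell\|\ge\varepsilon/4$. $\square$

**Theorem 1.** *Assume (A1), (A2) and (B1). Let $\varepsilon>0$ and $N=N(\varepsilon/(64\zeta))$. There is a deterministic algorithm that returns either*

*(a) a point $x\in C$ with $R(x)\le\varepsilon$, or*

*(b) an $\varepsilon^2/(128\zeta)$-violation.*

*It uses at most $2N+1$ strongly convex programs, $2N$ values of $f$, $N$ projections and $N+1$ linear programs. In $\mathbb R^n$ with rule (S1), $N=O(n\log(2+\zeta D/\varepsilon))$. In any Hilbert space with rule (S3), $N=O(1+\zeta^2D^2/\varepsilon^2)$.*

**Proof.** Run Algorithm 1 with Test I, so that $\delta=\varepsilon/(8\zeta)$. If Step 1 stops, we have (a). Otherwise compute $y=y(z)$, and return $z$ if $R(z)\le\varepsilon$.

In the remaining case $\|z-y\|>\lambda\varepsilon=2\delta$. Put

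$$\theta=\frac{\delta}{4\|z-y\|}<\frac18,\qquad w=z+\theta(y-z).$$

Then $w\in C$ and $\|w-z\|=\delta/4$. Taking $u=z$ in (5) and using convexity, we get

$$f(z,w)\le\theta f(z,y)\le-\frac\theta\lambda\|z-y\|^2 .$$

Condition (2) for the triple $(w,z,w)$ gives $f(w,z)+f(z,w)\ge-2\zeta\|w-z\|^2$. Therefore

$$f(w,z)\ge\frac\theta\lambda\Big(1-\frac\theta2\Big)\|z-y\|^2\ge\frac{\delta}{8}\cdot\frac{\|z-y\|}{\lambda}>\frac{\delta\varepsilon}8 .$$

Choose $k\in J$ maximizing $f(w,y^k)$. By Propositions 1 and 2,

$$f(w,y^k)>\frac{\delta\varepsilon}8,\qquad f(y^k,w)\ge\frac{\delta\varepsilon}{16}=\frac{\varepsilon^2}{128\zeta}.$$

So $(w,y^k)$ is the violation in (b). Each test uses at most two strongly convex programs and one value of $f$. The final step uses one more program and $|J|\le N$ values. $\square$

**Remark 3.** A small residual gives an approximate solution of (1). Let $R(x)\le\varepsilon\le D/\lambda$ and $y=y(x)$. For $u\in C$, put $\theta=\lambda\varepsilon/D$ and $u'=y+\theta(u-y)$. Both $\|x-y\|$ and $\|u'-y\|$ are at most $\lambda\varepsilon$. Convexity, (2) and (5) give

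$$\theta f(y,u)\ge f(y,u')\ge-\lambda\varepsilon^2-2\zeta\lambda^2\varepsilon^2 .$$

Hence $f(y,u)\ge-\tfrac32\varepsilon D$ for all $u\in C$.

We next remove the Lipschitz-type condition. The following test replaces the linesearch of [4,5] by an inner search.

**Test II** (with parameter $t\in(0,\sigma/D]$). Given $x\in C$, run a search of $C$ with tolerance $\varepsilon/(2G)$. At each trial point $u^j$, put

$$v^j=x+t(u^j-x),\qquad g^j=g(v^j).$$

If $\langle g^j,x-u^j\rangle>\varepsilon$, return $v^j$ together with $\ell=\langle g^j,\cdot-v^j\rangle$. Otherwise supply $g^j/\|g^j\|$, or any unit vector if $g^j=0$. If the search ends without a cut, accept $x$.

**Proposition 3.** *Assume (B2). If Test II accepts $x$, then $f(x,u)\ge-3\varepsilon$ for all $u\in C$. Otherwise it returns a cut $(v,\ell)$ of depth $t\varepsilon/G$ with*

$$\|v-x\|\le tD,\qquad\ell(x)>t\varepsilon,\qquad\|\nabla\ell\|>\varepsilon/D.$$

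**Proof.** For a returned cut, $\ell(x)=t\langle g^j,x-u^j\rangle>t\varepsilon$. The other claims about it follow from $\|g^j\|\le G$ and $\|x-u^j\|\le D$.

Suppose $x$ is accepted, and let $u\in C$. By Lemma 1, some $j$ satisfies $\langle g^j,u-u^j\rangle\ge-\varepsilon$. Then

$$f(v^j,u)\ge\langle g^j,u-u^j\rangle+(1-t)\langle g^j,u^j-x\rangle\ge-2\varepsilon .$$

Since $\|v^j-x\|\le\sigma$, we obtain $f(x,u)\ge-3\varepsilon$. $\square$

**Theorem 2.** *Assume (A1), (A2) and (B2), with $0<\varepsilon\le GD$. Put $\delta=\sigma\varepsilon/(GD)$. There is a deterministic algorithm that returns either*

*(a) a point $x\in C$ with $f(x,u)\ge-3\varepsilon$ for all $u\in C$, or*

*(b) a $\sigma\varepsilon^2/(4GD^2)$-violation.*

*It accesses $f$ only through $g$, and evaluates $g$ at most $(N(\delta/8)+1)\,N(\varepsilon/(2G))$ times.*

*In particular, suppose $f$ is $G$-Lipschitz in its first variable, and take $\sigma=\varepsilon/G$. The margin in (b) is then $\varepsilon^3/(4G^2D^2)$. In $\mathbb R^n$ with rule (S1), the number of evaluations is $O(n^2\log^2(2GD/\varepsilon))$.*

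**Proof.** Run Algorithm 1 with Test II and $t=\sigma/D$. This test has depth $\delta$. If Step 1 stops, Proposition 3 gives (a).

Otherwise apply Test II at $z$ with the smaller parameter $t'=\delta/(4D)\le\sigma/D$. If it accepts, return $z$. If not, it gives a cut $(w,\ell)$ with $\|w-z\|\le\delta/4$ and $\ell(z)>t'\varepsilon$.

Choose $k\in J$ maximizing $\ell(y^k)$. Since $\ell$ is affine,

$$f(w,y^k)\ge\ell(y^k)\ge\ell(z)>t'\varepsilon .$$

Propositions 1 and 3 give $f(y^k,w)\ge(\delta/4)(\varepsilon/D)=t'\varepsilon$. Finally, $t'\varepsilon=\sigma\varepsilon^2/(4GD^2)$. At most $N(\delta/8)+1$ tests were made. $\square$

**Corollary 1.** *Let $H=\mathbb R^n$, assume (A1) and (A2), and use rule (S2).*

*(i) Under (B1), for every $\varepsilon>12\sqrt{\zeta\eta(f)}$, a point with $R(x)\le\varepsilon$ is found with a number of oracle calls and arithmetic operations polynomial in $n$ and $\log(2+\zeta D/\varepsilon)$.*

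*(ii) Under (B2), if $f$ is quasimonotone and $\varepsilon\le GD$, a point with $\inf_{u\in C}f(x,u)\ge-3\varepsilon$ is found with a number of oracle calls and arithmetic operations polynomial in $n$ and $\log(2GD^2/(\sigma\varepsilon))$.*

**Proof.** In both cases the defect is smaller than the margin in outcome (b), so (a) occurs. The operation count follows from Remark 1. $\square$

The following example shows that the corollary reaches problems with no Minty solution.

**Example 1.** Identify $\mathbb R^2$ with $\mathbb C$, and let $C$ be the disc of radius $2$ about $0$. For $j\in\mathbb Z/3\mathbb Z$, put $p_j=e^{2\pi ij/3}$ and $b_j=(i-\frac14)p_j$. Define

$$Ax=\sum_j\max\{0,\tfrac1{10}-\|x-p_j\|\}\,b_j,\qquad f(x,y)=\langle Ax,y-x\rangle .$$

The operator $A$ is Lipschitz and is supported on three disjoint discs. On each disc its direction is constant, so no pair in one disc is a violation with positive margin. If $x$ lies in disc $j$ and $y$ in disc $j-1$, then

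$$\langle b_j,y-x\rangle\le\tfrac38-\tfrac{\sqrt3}2+\tfrac15\|b_j\|<0 .$$

Hence $\eta(f)=0$. On the other hand, $\sum_jf(p_j,u)=3/40$ for every $u$. So every $u$ fails some Minty inequality by at least $1/40$.

## 4. Applications

Let $A:C\to H$ be $L$-Lipschitz and $f(x,y)=\langle Ax,y-x\rangle$. Then (1) is a variational inequality, and (2) holds with $\zeta=L/2$. Moreover,

$$\lambda=\frac1{2L},\qquad R(x)=2L\,\Big\|x-P_C\Big[x-\frac{Ax}{2L}\Big]\Big\| .$$

Test I needs only two values of $A$ and two projections. Theorem 1 therefore takes the following form.

**Corollary 2.** *Let $C\subset\mathbb R^n$ satisfy (A1), and let $A:C\to\mathbb R^n$ be any $L$-Lipschitz operator. With $O(n\log(2+LD/\varepsilon))$ evaluations of $A$, one finds either $x\in C$ with $R(x)\le\varepsilon$, or $x,y\in C$ with*

$$\langle Ax,y-x\rangle\ge\frac{\varepsilon^2}{64L}\quad\text{and}\quad\langle Ay,x-y\rangle\ge\frac{\varepsilon^2}{64L}.$$

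Both the count and the margin are sharp. Part (i) below adapts the resisting oracle of [22] and the smoothing idea of [23].

**Theorem 3.** *Let $C\subset\mathbb R^n$ be a cube of diameter $D$, and put $K=LD/\varepsilon$. Consider deterministic algorithms that evaluate an $L$-Lipschitz operator $A$ on $C$ and must return a point with $R(x)\le\varepsilon$.*

*(i) At least $n\lfloor\log_{4096}(K/(96n^3))\rfloor$ evaluations are needed, even if $A$ is the gradient of a convex function. This is of order $n\log K$ once $K$ exceeds a fixed multiple of $n^6$.*

*(ii) There are absolute constants $C_0,c_0>0$ such that, for infinitely many $n$ and all $K\ge C_0$, at least $2^{c_0n}$ evaluations are needed, even if $\eta(f)\le C_0\varepsilon^2/L$.*

**Proof.** (i) Let $m=\lfloor\log_{4096}(K/(96n^3))\rfloor$, and assume $m\ge1$. After rescaling, $C=[-1,1]^n$ and $L=8/\gamma$, where $\gamma=64^{-m}/n$. Then $D=2\sqrt n$, and $K\ge96n^3\cdot4096^m$ means $\varepsilon\le\gamma/(6\sqrt n)$. We count the output as one more query and show that the first $nm$ queries can all have $R>\varepsilon$.

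Divide these queries into phases $j=0,\dots,m-1$ of length $n$. Put $\alpha_j=16^{-j}$, $s_j=4^{-j-1}$ and $q^0=0$. At the $i$-th query $x$ of phase $j$, choose a coordinate $r$ not yet used in this phase that maximizes $|x_r-q^j_r|$. Set $q^{j+1}_r=q^j_r\pm s_j$, with the sign chosen so that $|x_r-q^{j+1}_r|=|x_r-q^j_r|+s_j$. Create the convex $1$-Lipschitz function

$$h_{j,i}(u)=\alpha_j\Big(|u_r-q^{j+1}_r|-\frac{s_j}2-\frac{is_j}{4n}\Big).$$

Let $\Phi_{j,i}$ be the maximum of all functions created so far. Answer the query with the gradient at $x$ of the Moreau envelope

$$\min_u\Big\{\Phi_{j,i}(u)+\frac{\|u-x\|^2}{2\nu}\Big\},\qquad\nu=\frac\gamma8 .$$

We check that later functions do not change this answer. Put $E=\|x-q^{j+1}\|_\infty\ge s_j$. By the choice of $r$, this norm is attained at a coordinate used at or before the present query. Hence

$$\Phi_{j,i}(x)\ge\alpha_j\Big(E-\frac{3s_j}4\Big)\ge\frac{\alpha_jE}4\ge\gamma .$$

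A later function of the same phase is at most $h_{j,i}(x)-\alpha_js_j/(4n)$ at $x$. Since $\sum_{l>j}s_l=s_j/3$, a function of a later phase is at most

$$\frac{\alpha_j}{16}\Big(E+\frac{s_j}3\Big)\le\frac{\alpha_jE}{12}$$

at $x$. In both cases its value is at most $\Phi_{j,i}(x)-\gamma$. So the final maximum $\Phi$ agrees with $\Phi_{j,i}$ within distance $2\nu$ of $x$.

The proximal point of a $1$-Lipschitz convex function lies within distance $\nu$ of $x$. Thus all answers are values of $A=\nabla\varphi$, where $\varphi$ is the Moreau envelope of $\Phi$. This operator is $L$-Lipschitz and bounded by $1$, and $\Phi-\nu/2\le\varphi\le\Phi$.

The point $q^m$ lies in $C$, and every $h_{j,i}$ is negative there. For each query $x$, with $y=y(x)$, convexity and the projection inequality give

$$\frac\gamma2<\varphi(x)-\varphi(q^m)\le\langle Ax,x-y\rangle+\langle Ax,y-q^m\rangle\le(\lambda+D)R(x)\le3\sqrt n\,R(x).$$

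So $R(x)>\varepsilon$.

(ii) Take $Q$ and $h$ as in Lemma 3, with $Q$ centered at $0$, and let $C=DQ$. Put $\kappa=L/(1+L_0)$ and $d=\varepsilon/(\kappa\delta_0)$. Then $d\le D$ once $K\ge(1+L_0)/\delta_0$. Define

$$Tx=d\,h\big(P_Q[x/d]\big),\qquad A=\kappa(I-T).$$

The operator $A$ is $L$-Lipschitz, and each of its values costs one value of $h$. The range of $T$ has diameter at most $d$, so

$$f(x,y)+f(y,x)\le\kappa\big(d\|x-y\|-\|x-y\|^2\big)\le\frac{\kappa d^2}4 .$$

Therefore $\eta(f)\le(1+L_0)\varepsilon^2/(8\delta_0^2L)$.

The point $x-\lambda Ax$ lies on the segment from $x$ to $Tx$, and hence in $C$. Thus $R(x)=\kappa\|x-Tx\|$. If $R(x)\le\varepsilon$, then $q=P_Q[x/d]$ satisfies

$$\|q-hq\|\le\|x/d-hq\|\le\delta_0 .$$

Lemma 3 completes the proof. $\square$

We turn to fixed points. For an $L$-Lipschitz map $S:C\to C$, put $f_S(x,y)=\langle x-Sx,y-x\rangle$. This bifunction satisfies (2) with $\zeta=(1+L)/2$. Its residual is $\|x-Sx\|$, because $x-\lambda(x-Sx)\in C$. The map $S$ is pseudocontractive exactly when $I-S$ is monotone, and in that case $\eta(f_S)=0$. Theorem 1 with rule (S3) gives the following bound, which needs no compactness.

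**Corollary 3.** *Every $L$-Lipschitz self-map $S$ of a nonempty bounded closed convex subset $C$ of a Hilbert space satisfies*

$$\inf_{x\in C}\|x-Sx\|\le8\sqrt{(1+L)\,\eta(f_S)} .$$

Finally, consider the problem of [5], in which (1) and $x=Sx$ are known to have a common solution. Call $x$ a *common $\varepsilon$-solution* if $R(x)\le\varepsilon$ and $\|x-Sx\|\le\varepsilon$. Part (i) below is a variant of [12], included for comparison.

**Theorem 4.** *Let $H=\mathbb R^n$ and assume (A1), (A2) and (B1). Let $S:C\to C$ be an $L$-Lipschitz pseudocontraction, and suppose that a common solution exists.*

*(i) If $f$ is pseudomonotone, a common $\varepsilon$-solution can be found with $O(n\log(2+(\zeta+1+L)D/\varepsilon))$ oracle calls.*

*(ii) If $f$ is only quasimonotone and $\varepsilon\le1/7$, every deterministic algorithm needs at least $(2/(7\varepsilon))^{n-1}-1$ evaluations in the worst case. This holds even for $C=[-1,1]^n$, a fixed linear projection $S$, and $1$-Lipschitz variational inequalities that have a Minty solution.*

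**Proof.** (i) In Step 1 of Algorithm 1, apply Test I to both $f$ and $f_S$, and let $\delta$ be the smaller of the two depths. Accept if both tests accept, and otherwise use either available cut. A common solution $p$ is a Minty solution for both bifunctions, so $\ell_k(p)\le0$ for all $k$. This contradicts (4) unless Step 1 stops.

(ii) Let $S$ be the orthogonal projection onto $\{x_n=0\}$. For $q\in C$ with $q_n=0$, put

$$A_qx=\min\{\|x-q\|,3\varepsilon\}\,e_n .$$

This operator is $1$-Lipschitz. It is quasimonotone because it is a nonnegative multiple of a fixed vector. The point $-e_n$ is a Minty solution, and $q$ is a common solution.

If $\|x-Sx\|\le\varepsilon$, then $x-\frac12A_qx\in C$, so $R(x)=\|A_qx\|$. Every common $\varepsilon$-solution therefore lies within distance $\varepsilon$ of $q$.

Let $q$ range over a grid of spacing $7\varepsilon$ with at least $(2/(7\varepsilon))^{n-1}$ points. Answer every query with $3\varepsilon e_n$. Each query, and also the output, lies within distance $3\varepsilon$ of at most one grid point. With fewer than $(2/(7\varepsilon))^{n-1}-1$ queries, some grid point $q$ is consistent with all the answers and lies farther than $3\varepsilon$ from the output. $\square$

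## 5. Conclusions

For the equilibrium problem on a bounded set in $\mathbb R^n$, under (B1) or (B2), pseudomonotonicity and the Minty condition can both be dropped. A polynomial algorithm then returns an approximate solution or two points that violate quasimonotonicity. Under the Lipschitz-type condition, the best residual that deterministic polynomial algorithms can guarantee on problems of defect $\eta$ is of order $\sqrt{\zeta\eta}$. For the common solution problem, even the step from pseudomonotone to quasimonotone has exponential cost.

Two questions remain open. We do not know whether the margin $\varepsilon^3$ in Theorem 2 is optimal. Our lower bounds are also stated only for deterministic algorithms.
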